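\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{\operatorname{TV}}

\title[Sufficient Renewable Summaries]{Sufficient Renewable Summaries for Generalized Nonparametric Regression: Exact Memory and an Optimal Growth Calendar}
\author{Claude}
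\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A renewable method discards its observations and keeps a summary. We determine how large the summary must be if it is to replace the data in every later analysis, in the sense that its Le Cam deficiency is at most a given $\delta\in(0,1)$. For generalized nonparametric regression over a Sobolev ball of integer order $s\ge2$, we find the least memory, with its leading constant, in three settings. For $s=2$, the logarithm of the number of states is asymptotic to $K_N$ offline, to $\frac15K_N\log N$ in one pass with known sample size, and to $\frac14K_N\log N$ in one pass with unknown sample size. Here $K_N$ is an explicit multiple of $N^{1/4}$. The lower bounds hold for all randomized finite-state procedures. The last constant is attained by a dynamic basis that, at time $t$, follows a random fraction $1-(k/K_t)^s$ of the directions near frequency $k$. Every summary whose size is of the optimal order for estimation has deficiency tending to one.
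\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

When data arrive as a stream, it is often impractical to keep them. Online updating \citep{schifano2016} and renewable estimation \citep{luosong2020} replace past observations by a summary that is revised as new ones arrive. In a regular parametric model, a summary of fixed dimension gives estimates and Wald tests that agree to first order with those from the full sample.

In nonparametric regression the summary has to grow. \citet{xueyao2022} insert spline knots as the stream proceeds. \citet{yi2026} treat exponential-family responses, using a prescribed growth calendar and a pullback of the retained score and curvature to each enlarged space. They obtain the rate $N^{-2/5}$ on $H^2[0,1]$, with a spline dimension of order $N^{2/3}$, and show that their fit is close to a matched offline fit. For estimation alone, the memory requirement is understood up to a logarithm: the minimax rate at smoothness $s$ needs order $N^{1/(2s+1)}$ bits and is attained with that many stored numbers \citep{zhangsimon2022,quanlin2024}.

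These results certify one estimator. Once the data are deleted, however, the summary must also serve for tests, confidence sets, posterior distributions and questions not yet asked. The classical criterion for this is approximate sufficiency \citep{lecam1964}: from the summary one should be able to generate a sample whose law is close in total variation to that of the deleted sample. We ask how much memory this takes, how much is added by working in one pass, and how much more by having to grow the basis without knowing when the stream will end.

Several lines of work are close to this question. \citet{hayashitan2018} show that, offline and in a $d$-parameter model, an approximately sufficient statistic has length $\sim\frac d2\log N$, whatever the tolerance. Asymptotic equivalence theory \citep{brownlow1996,grama1998,reiss2008} approximates regression by white noise and shows that slightly more than $N^{1/(2s)}$ real coefficients capture the experiment; it does not bound memory from below. \citet{pinsker1980} and \citet{zhulafferty2018} give exact constants for squared-error estimation, the latter under a bound on the size of the final estimate. For streams, \citet{bgw2020} and \citet{wu2026} show that accumulating a mean costs a logarithmic number of bits per coordinate. To our knowledge, neither the order of the one-pass memory for nonparametric sufficiency nor any of the leading constants was known.

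Our contributions are as follows. First, we find the exact asymptotic memory of a renewable summary that is $\delta$-sufficient at all large sample sizes, and we give a growth calendar that attains it. Second, we solve the problem with known sample size. Not knowing the horizon turns out to cost exactly a factor $1+1/(2s)$. Third, we solve the offline problem, where the answer is half the metric entropy of an associated ellipsoid. One-pass processing therefore costs a factor of order $\log N$, with an explicit constant.

Section~\ref{sec:method} defines the problem and the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. The appendices contain the proofs.

\section{Problem Setup and Methodology}
\label{sec:method}

\subsection{GNR Model and Sufficient Summaries}

In generalized nonparametric regression (GNR), the pairs $(X_t,Y_t)$ are independent with common law $P_g$. The covariate has density $f$ on $[0,1]$, and $Y$ given $X=x$ has density
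\[
\exp\bigl[\{yg(x)-b(g(x))\}/a_0+c(y,a_0)\bigr].
\]
The unknown function belongs to
\[
\cG=\{g\in H^s[0,1]:\ \|g\|_\infty\le A,\ \|g^{(s)}\|_2\le L\},
\]
and $w_g=f\,b''(g)/a_0$ is its Fisher weight.

An \emph{offline summary} $S$ is a possibly randomized function of the first $N$ observations. Its memory is the natural logarithm of the number of its possible values. A \emph{renewable summary} is a sequence of states in which $S_0$ is constant and $S_t$ is drawn from a Markov kernel applied to $(S_{t-1},X_t,Y_t)$. We write $B_t$ for the memory of $S_t$. The kernels may depend on $t$ and may use fresh randomness, but any random seed that is reused must be part of the state. This is the usual finite-state model \citep[see][]{wu2026}.

A \emph{decoder} $\Psi$ is a Markov kernel from summaries to samples of size $N$. The deficiency of $S$ is
\begin{equation}\label{eq:def}
\Delta_N(S)=\inf_\Psi\ \sup_{g\in\cG}\ \TV\bigl\{\text{law of }\Psi(S)\text{ under }g,\ P_g^N\bigr\}\in[0,1].
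\end{equation}
We call $S$ \emph{$\delta$-sufficient} if $\Delta_N(S)\le\delta$. For any loss with values in $[0,1]$, running a full-data procedure on the decoded sample changes its risk by at most the distance in \eqref{eq:def}.

Fix $\delta\in(0,1)$, and let $\Phi$ be the standard normal distribution function. Define $\eta>0$ by $\delta=2\Phi(\eta/2)-1$, and put
\begin{equation}\label{eq:K}
\Lambda(g)=\frac1\pi\bigl(L^2-\|g^{(s)}\|_2^2\bigr)^{\frac1{2s}}\int_0^1w_g^{\frac1{2s}},
\qquad
\Lambda=\sup_{g\in\cG}\Lambda(g),
\qquad
K_N=\Lambda\Bigl(\frac N{\eta^2}\Bigr)^{\frac1{2s}}.
\end{equation}

\subsection{Dynamic Bases and the Growth Calendar}
\label{subsec:calendar}

The construction has an accuracy parameter $\epsilon\in(0,1/4)$ and a fixed block length $p\ge\epsilon^{-8}$. A startup sample of fixed size $n_0$ selects a reference function $g_*$ from a finite subset of $\cG$, as described in Lemma~\ref{lem:startup}. Let $(\phi_k)_{k\ge1}$ be the Demmler--Reinsch basis at $g_*$. It is the orthonormal basis of $L^2(w_{g_*})$ with
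\[
\int\phi_k^{(s)}u^{(s)}=\lambda_k\int\phi_ku\,w_{g_*}\quad(u\in H^s),\qquad 0\le\lambda_1\le\lambda_2\le\cdots.
\]
Then $\psi_k=\sqrt{w_{g_*}}\,\phi_k$ is an orthonormal basis of $L^2[0,1]$. Let $\Gamma$ be the variance-stabilizing transformation, $\Gamma'=\sqrt{b''/a_0}$. We define the coordinates of $g$, and the \emph{working response} at a center $\bar g\in\cG$, by
\begin{align}
\theta_k(g)&=\int\psi_k\sqrt f\,\{\Gamma(g)-\Gamma(g_*)\},\nonumber\\
R_{\bar g}&=\theta(\bar g)+\zeta_{\bar g},\qquad
\zeta_{\bar g,k}(x,y)=\frac{\psi_k(x)\{y-b'(\bar g(x))\}}{a_0\sqrt{w_{\bar g}(x)}}.\label{eq:working}
\end{align}
When $\bar g$ is near $g$, the working response has mean close to $\theta(g)$ and covariance close to the identity. No curvature matrix has to be stored.

Divide the frequencies into consecutive \emph{bands}. Band $j$ starts at $k_j$ and has length $d_j=p\lceil\epsilon k_j/p\rceil$, where $k_1=1$. Put
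\[
x_j(t)=(k_j/K_t)^s,
\]
which is proportional to $t^{-1/2}$. When band $j$ is first used, it is rotated at random in two steps. We first apply a matrix drawn uniformly from a fixed list of $d_j^2$ orthogonal matrices, supplied by Lemma~\ref{lem:rotation}. We then cut the band into blocks of length $p$. For each block we draw a Haar orthogonal $p\times p$ matrix $U$ and apply its nearest point $\widehat U$ in a fixed finite $\epsilon^4$-net of the orthogonal group, in operator norm. The list index and the matrices $\widehat U$ are the stored \emph{seeds}.

Each rotated coordinate has a \emph{counter}. Time is divided into epochs $(n_i,n_{i+1}]$, with $n_{i+1}=\lceil(1+\epsilon)n_i\rceil$. The counter in position $l\in\{1,\dots,p\}$ of a block in band $j$ is \emph{open} during this epoch if
\begin{equation}\label{eq:dyn}
x_j(\bar n)\le\max\{1-(l-1)/p,\ \epsilon\},\qquad \bar n=n_{i+1}.
\end{equation}
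Thus about a fraction $(1-x_j(t))_+$ of the band is open at time $t$, and counters never close. A new counter starts at zero. As in the pullback of \citet{yi2026}, past data contribute nothing in a new direction. If the horizon $N$ is known, we replace \eqref{eq:dyn} by
\begin{equation}\label{eq:fix}
x_j(\bar n)\le\max\bigl\{1-\sqrt{(l-1)/p},\ \epsilon\bigr\},\qquad \bar n=N.
\end{equation}

\subsection{Renewable Update of the Summary}
\label{subsec:update}

The center is $g_*$ in the first epoch. In each later epoch it is a pilot estimate from the preceding epoch. To form a pilot from $n$ observations, take an orthonormal basis $(e_k)$ of the piecewise polynomials of degree less than $s$ on $\lceil n^{1/(2s+1)}\rceil$ equal intervals. Average the values $Y_te_k(X_t)/f(X_t)$, each clipped to $[-n,n]$ and rounded to a multiple of $1/n$. From a finite $n^{-1}$-net of $\cG$ in $L^2$, choose the $\bar g$ for which $b'(\bar g)$ is nearest to the resulting series. The usual bias--variance calculation gives
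\begin{equation}\label{eq:pilot}
\E\|\bar g-g\|_2^2\le Cn^{-2s/(2s+1)}\le Cn^{-4/5},
\end{equation}
and the memory used is $O(n^{1/(2s+1)}\log n)$.

Each epoch is split into subbatches of size $m=\lceil K_{\bar n}/\log\bar n\rceil$, the last possibly shorter. The current subbatch is held in a buffer, with $Y$ clipped to $[-\bar n,\bar n]$ and with $X$ and $Y$ rounded to multiples of $\bar n^{-5}$. At the end of the subbatch, we add its rotated working responses to the open counters. A counter of band $j$ with new value $a$ is then moved to a random point $z\in\omega_j\mathbb Z$, with probability proportional to $\exp\{-(z-a)^2/(2\sigma_j^2)\}$, where
\begin{equation}\label{eq:round}
\sigma_j^2=m\,x_j(\bar n)/\log\bar n,\qquad \omega_j=\sigma_j/\log\bar n.
\end{equation}
Let $W_j$ be the vector of counters in band $j$. The algorithm enters an absorbing failure state unless
\begin{equation}\label{eq:overflow}
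\sum_jx_j(\bar n)^2|W_j|^2\le C_1K_{\bar n}\,\bar n\log^4\bar n,
\end{equation}
where $C_1$ is a large constant. The state consists of $g_*$, the seeds, the center, the running pilot sums, the buffer and the counters. The decoder is given in Appendix~\ref{app:decode}.

\section{Theoretical Results}
\label{sec:theory}

\begin{assumption}[Model]\label{ass:model}
The design density $f$ is known, continuous and positive on $[0,1]$. The dispersion $a_0>0$ is known, the natural-parameter domain is $\R$, and $b''>0$.
\end{assumption}

\begin{assumption}[Function class]\label{ass:class}
The integer $s\ge2$ and the radii $A,L\in(0,\infty)$ are fixed and known.
\end{assumption}

\begin{remark*}
Assumption~\ref{ass:model} covers Gaussian, Bernoulli, binomial and Poisson responses. As a cumulant function, $b$ is infinitely differentiable. The case $s=2$ is the smoothness considered by \citet{yi2026}.
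\end{remark*}

\begin{theorem}[Unknown horizon]\label{thm:dyn}
Let Assumptions~\ref{ass:model}--\ref{ass:class} hold and let $\delta\in(0,1)$. With the infimum taken over all renewable summaries $(S_t)_{t\ge0}$ such that $\limsup_N\Delta_N(S_N)\le\delta$,
\[
\inf\ \limsup_{N\to\infty}\frac{B_N}{K_N\log N}=c_{\rm dyn}:=\frac{2s-1}{4(s+1)}.
\]
The algorithm of Section~\ref{sec:method} with calendar \eqref{eq:dyn} comes arbitrarily close to this infimum.
\end{theorem}

\begin{theorem}[Known horizon]\label{thm:fix}
Under the same assumptions, let $B_N^{\rm fix}$ be the least value of $\max_{t\le N}B_t$ among renewable summaries with $\Delta_N(S_N)\le\delta$. Then
\[
B_N^{\rm fix}\sim c_{\rm fix}K_N\log N,\qquad
c_{\rm fix}:=\frac{s(2s-1)}{2(s+1)(2s+1)}=\frac{2s}{2s+1}\,c_{\rm dyn}.
\]
\end{theorem}

\begin{theorem}[Offline benchmark]\label{thm:off}
Under the same assumptions, the least memory of a $\delta$-sufficient offline summary satisfies
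\[
B_N^{\rm off}\sim\frac s2\,K_N.
\]
\end{theorem}

Table~\ref{tab:main} shows where the constants come from. In one pass, each open counter costs $\frac12\log(N/K_N)\sim\frac{2s-1}{4s}\log N$. For logistic regression with uniform design and $s=2$, the supremum in \eqref{eq:K} is attained at $g=0$, and $K_N=\pi^{-1}\{L/(2\eta)\}^{1/2}N^{1/4}$.

\begin{table}[!htbp]
\centering
\caption{Optimal use of memory at frequency $k\le K_N$, with $x=(k/K_N)^s$.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Setting & Memory per frequency & Total for $s=2$\\
\midrule
Offline & $\frac12\log(1/x)$ & $K_N$\\[2pt]
One pass, known horizon & $(1-x)^2\cdot\frac12\log(N/K_N)$ & $\frac15K_N\log N$\\[2pt]
One pass, unknown horizon & $(1-x)\cdot\frac12\log(N/K_N)$ & $\frac14K_N\log N$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:fix} holds for every $\delta\in(0,1)$, and the best deficiency is monotone in the budget. Solving for $\eta$ therefore gives the whole trade-off.

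\begin{corollary}[Memory and deficiency]\label{cor:curve}
Suppose that the horizon is known and that the memory budget, divided by $N^{1/(2s)}\log N$, tends to $\beta\in[0,\infty]$. The least deficiency of a renewable summary within this budget converges to
\[
2\Phi\bigl\{\tfrac12(c_{\rm fix}\Lambda/\beta)^s\bigr\}-1.
\]
In particular, it tends to zero if and only if $\beta=\infty$, and it tends to one if $\beta=0$.
\end{corollary}

The case $\beta=0$ includes every summary made of $O(N^{1/(2s+1)})$ numbers of logarithmic length, although such a summary can attain the minimax estimation rate.

\begin{remark*}[Metric entropy]
The ellipsoid $\{\theta:\sum_k(k/\Lambda)^{2s}\theta_k^2\le1\}$ has metric entropy $\sim sK_N$ at radius $\eta/\sqrt N$ \citep{luschgy2004}. Theorem~\ref{thm:off} gives half of this. In the parametric theorem of \citet{hayashitan2018}, by contrast, the length is asymptotic to the full entropy at radius $N^{-1/2}$.
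\end{remark*}

Appendix~\ref{app:prelim} reduces the model to Gaussian coordinates. The lower bounds in Theorems~\ref{thm:dyn}--\ref{thm:off} are proved in Appendix~\ref{app:lower}, and the upper bounds in Appendix~\ref{app:upper}.

\section{Conclusion and Discussion}
\label{sec:discussion}

A renewable summary can replace a nonparametric regression sample for all statistical purposes, up to a prescribed error, and we have found the memory this requires. Passing from estimation to sufficiency raises the exponent from $1/(2s+1)$ to $1/(2s)$. Working in one pass adds a factor of order $\log N$. Growing the basis without a known horizon adds only the factor $1+1/(2s)$, and no rule for inserting knots or transporting history can reduce it.

The results concern memory and are asymptotic. We do not claim that the decoder is computationally efficient, and the rotation lists are shown to exist by a probabilistic argument. Lower-order terms decay slowly, so the constants should be read as benchmarks rather than finite-sample prescriptions. Sufficiency is also relative to the model $\cG$. Unknown design density, unknown smoothness, the case $s<2$ and additive models are left for future work.

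\appendix

\section{Approximation and Stochastic Bounds}
\label{app:prelim}

Constants $C$ may depend on the model and on fixed parameters of a construction, but not on $g$, on $N$ or on time. We write $|\cdot|$ for the Euclidean norm and $G$ for a standard normal vector. We use three elementary facts.
\begin{itemize}
\item[(F1)] $\TV(V+\tau G,V'+\tau G)\le\E|V-V'|/\tau$ if $G$ is independent of $(V,V')$.
\item[(F2)] Two normal laws on $\R^D$ with the same mean, and with diagonal covariances whose ratios lie in $[1-t,1+t]$, are within $Ct\sqrt D$ in total variation.
\item[(F3)] $\TV\{\cN(\mu,I),\cN(\mu',I)\}=2\Phi(|\mu-\mu'|/2)-1$.
\end{itemize}

\subsection{The Basis and the Startup Sample}

Weyl's law for a continuous positive weight \citep{speckman1985,fleckinger1986} states that
\begin{equation}\label{eq:weyl}
\lambda_k\sim\Bigl(\pi k\Big/\int_0^1w_{g_*}^{1/(2s)}\Bigr)^{2s}.
\end{equation}
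The interpolation inequality $\|u\|_\infty\le C\|u\|_2^{1-1/(2s)}\|u\|_{H^s}^{1/(2s)}$ then gives
\begin{equation}\label{eq:sup}
\sup_x\sum_{k\le K}\phi_k(x)^2\le CK,\qquad
\|u\|_\infty\le C\|u\|_2^{3/4}\ \text{ on bounded subsets of }H^s.
\end{equation}
The $\theta_k(g)$ are the coefficients of $u_g=\{\Gamma(g)-\Gamma(g_*)\}/\Gamma'(g_*)$ in the basis $(\phi_k)$. Hence, on $\cG$,
\begin{equation}\label{eq:theta}
\sum_k\lambda_k\theta_k(g)^2=\|u_g^{(s)}\|_2^2,\qquad
\sum_kk^{2s}\theta_k(g)^2\le C,\qquad
|\theta(g)-\theta(g')|\asymp\|g-g'\|_2.
\end{equation}

\begin{lemma}[Startup]\label{lem:startup}
For all sufficiently large fixed $n_0$, one pass over $n_0$ observations with finite memory selects $g_*$ from a finite subset of $\cG$ so that, for every $g\in\cG$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:ellipsoid}
\sum_k(k/\Lambda)^{2s}\theta_k(g)^2\le1+\epsilon.
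\end{equation}
\end{lemma}

\begin{proof}
Fix $g_*\in\cG$ and let $g\to g_*$ in $L^2$ within $\cG$. Then $h=g-g_*$ tends to zero weakly in $H^s$ and strongly in $C^{s-1}$. Therefore
\[
\|h^{(s)}\|_2^2=\|g^{(s)}\|_2^2-\|g_*^{(s)}\|_2^2+o(1)\le L^2-\|g_*^{(s)}\|_2^2+o(1).
\]
We have $u_g=hF(g_*,g)$ for a smooth $F$ with $F(z,z)=1$. Leibniz's rule gives $\|u_g^{(s)}-h^{(s)}\|_2\to0$. Each fixed $\theta_k(g)$ tends to zero, so \eqref{eq:weyl} and \eqref{eq:theta} yield $\limsup\sum_kk^{2s}\theta_k(g)^2\le\Lambda(g_*)^{2s}$. Thus \eqref{eq:ellipsoid} holds in an $L^2$ ball around $g_*$.

Since $\cG$ is compact in $L^2$, finitely many of the concentric balls of half the radius cover it. Select the center of one that contains the pilot estimate, and apply \eqref{eq:pilot}.
\end{proof}

\subsection{Gaussian Coupling}

Let $\mathcal W_2$ be the quadratic Wasserstein distance. Theorem~1.1 of \citet{zhai2018} states the following. If $V_1,\dots,V_n\in\R^K$ are i.i.d.\ and centered, with covariance $\Sigma$ and $|V_i|\le M$, then $\mathcal W_2\{\sum_iV_i,\cN(0,n\Sigma)\}\le5\sqrt KM(1+\log n)$.

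\begin{lemma}\label{lem:coupling}
Let $g,\bar g\in\cG$, $h=g-\bar g$, $N\ge2$ and $n,K\le N$. Restrict $R=R_{\bar g}(X,Y)$ and $\theta=\theta(g)$ to their first $K$ coordinates. Under $P_g$,
\[
|\E R-\theta|\le C\|h\|_2^{7/4},\qquad \|\operatorname{Cov}R-I\|_{\rm op}\le C\|h\|_2^{3/4}.
\]
For independent copies $R_1,\dots,R_n$,
\[
\mathcal W_2\Bigl\{\sum_iR_i,\ \cN(n\theta,nI)\Bigr\}
\le C\bigl(K\log^2N+n\|h\|_2^{7/4}+\sqrt{nK}\,\|h\|_2^{3/4}\bigr).
\]
\end{lemma}

\begin{proof}
Both $\E\zeta_{\bar g}$ and $\theta(g)-\theta(\bar g)$ are $\psi$-coefficients of functions of the form $\sqrt{w_{\bar g}}\,\{h+O(h^2)\}$. Bessel's inequality and \eqref{eq:sup} give the first bound. For a unit vector $a$,
\[
\E(a^\top\zeta_{\bar g})^2=\int(a^\top\psi)^2\{1+O(\|h\|_\infty)\},\qquad |\E\zeta_{\bar g}|\le C\|h\|_2,
\]
which gives the second.

By \eqref{eq:sup}, $|\zeta_{\bar g}|\le C\sqrt K(1+|Y|)$, and $Y$ has uniformly exponential tails. Setting $\zeta_{\bar g}$ to zero when $|Y|>C\log N$ therefore changes it by at most $N^{-2}$ in $L^2$. This moves the sum, and the normal law with matching moments, by $O(1)$ in $\mathcal W_2$. Zhai's theorem gives the term $K\log^2N$. The other two terms arise from changing the mean and covariance of the normal law.
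\end{proof}

\subsection{Regenerating the Sample}

From now on, $\tau=N^{-1/14}$ and $D$ is an integer between $N^{1/4}\log N$ and $2N^{1/4}\log N$. Note that
\begin{equation}\label{eq:tau}
\tau^2\sqrt D\,\log N\to0.
\end{equation}
The next lemma is one direction of an asymptotic equivalence of the type proved for fixed designs by \citet{grama1998}.

\begin{lemma}\label{lem:regenerate}
There is a Markov kernel that maps $\cN\{\sqrt N(\theta_k(g))_{k\le D},I_D\}$ to within $o(1)$ of $P_g^N$ in total variation, uniformly over $g\in\cG$.
\end{lemma}

\begin{proof}
From the normal observation $Z$, form the independent vectors $Z+\tau G$ and $Z-G/\tau$. The second estimates each $\theta_k$ with variance at most $2N^{-6/7}$. By \eqref{eq:theta}, its first $\lceil N^{6/35}\rceil$ coordinates estimate $\theta(g)$ with mean squared error $O(N^{-24/35})$. A minimum-distance estimate $\bar g$ in a finite $N^{-1}$-net of $\cG$ therefore satisfies $\|\bar g-g\|_2\le N^{-1/3}$ with probability tending to one. Condition on such a $\bar g$.

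Put $\beta=(\theta_k(g)-\theta_k(\bar g))_{k\le D}$ and $h_\beta=w_{\bar g}^{-1/2}\sum_{k\le D}\beta_k\psi_k$. By \eqref{eq:sup} and \eqref{eq:theta}, $\|h_\beta\|_\infty\le CN^{-1/4}$ and
\[
\|h_\beta-(g-\bar g)\|_2+\|h_\beta^2\|_2\le C(D^{-s}+N^{-7/12})=o(N^{-1/2}).
\]
Define $dQ_\beta\propto\exp(\beta^\top\zeta_{\bar g})\,dP_{\bar g}$. Under $Q_\beta$, the response has natural parameter $\bar g+h_\beta$, and the covariate density is proportional to $f\exp\{O(h_\beta^2)\}$. The Hellinger distance between $Q_\beta$ and $P_g$ is thus $o(N^{-1/2})$, and $\TV(Q_\beta^N,P_g^N)\to0$.

To a sample from $Q_\beta^N$, adjoin an independent $G'\sim\cN(\tau\sqrt N\beta,I)$. The statistic
\[
V=N^{-1/2}\sum_{t\le N}\zeta_{\bar g}(X_t,Y_t)+\tau G'
\]
is exactly sufficient for $\beta$. Hence a kernel not depending on $\beta$ maps $V$ to $Q_\beta^N$.

Under $P_g^N$, Lemma~\ref{lem:coupling} puts the normalized sum within $O(N^{-1/12})=o(\tau)$ of $\cN(\sqrt N\beta,I)$ in $\mathcal W_2$. By (F1), $V$ is within $o(1)$ of $\cN\{(1+\tau^2)\sqrt N\beta,(1+\tau^2)I\}$ in total variation. By (F2) and \eqref{eq:tau}, so is $(1+\tau^2)\{Z+\tau G-\sqrt N\theta(\bar g)\}$. Apply the kernel to this last vector.
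\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

We first show that a good decoder must reproduce the score of the original sample with a certain correlation in each frequency band. We then bound the correlations that a small memory allows.

\subsection{From Deficiency to Correlations}

Fix $g_*\in\cG$ with $\|g_*\|_\infty<A$ and $L_*^2:=L^2-\|g_*^{(s)}\|_2^2>0$. Multiplying a near-maximizer in \eqref{eq:K} by a constant slightly below one shows that $\Lambda(g_*)$ can be arbitrarily close to $\Lambda$. Fix $\eta<\eta_1<\eta_2$ and an integer $q\ge2$. In this appendix we use $q$ bands of equal length $d$, with
\[
d=\bigl\lfloor\Lambda(g_*)(N/\eta_2^2)^{1/(2s)}/q\bigr\rfloor,\qquad K=qd,\qquad x_j=(j/q)^s.
\]
The limit of $K/K_N$ can be made arbitrarily close to one.

Probabilities now refer to data from $P_{g_*}$. Let $Z=(Z_1,\dots,Z_q)\in(\R^d)^q$ consist of the first $K$ coordinates of $N^{-1/2}\sum_{t\le N}\zeta_{g_*}(X_t,Y_t)$. Given a summary and a decoder, let $Z'$ be the same statistic of the decoded sample, and put $r_j=\langle Z_j,Z_j'\rangle/d$. Lemma~\ref{lem:coupling} couples $Z$ with a standard normal $G$ so that $\E|Z-G|^2\to0$. In particular, $\Pr(Z\in\cT_N)\to1$ for
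\[
\cT_N=\bigl\{z:\ \max_j\bigl||z_j|^2/d-1\bigr|\le d^{-1/4}\bigr\}.
\]

\begin{lemma}\label{lem:test}
Let $v\in\R^q$ be a fixed unit vector. Suppose that for every $\epsilon>0$ there are nonrandom sets $\cE_N\subseteq\cT_N$ with $\Pr(Z\in\cE_N)\to1$ and
\begin{equation}\label{eq:gap}
\Pr\Bigl\{Z'\in\cE_N,\ \sum_jv_j^2\,\frac{1-r_j}{x_j}<1-\epsilon\Bigr\}\to0.
\end{equation}
Then the worst-case error of the decoder has lower limit at least $2\Phi(\eta_1/2)-1>\delta$.
\end{lemma}

\begin{proof}
Draw $\xi\sim\cN(0,I_K/d)$ independently of everything else. Put
\[
a_j=\eta_1v_j/x_j,\qquad \mu=(a_j\xi_j)_{j\le q}\in\R^K,\qquad h=N^{-1/2}\sum_{k\le K}\mu_k\phi_k.
\]
In probability, $|\xi_j|\to1$ for each $j$, and $\|h\|_\infty\to0$ by \eqref{eq:sup}. By \eqref{eq:weyl}, $\lambda_{jd}\sim L_*^2Nx_j^2/\eta_2^2$. Hence $\|h^{(s)}\|_2^2\le L_*^2\eta_1^2/\eta_2^2+o_p(1)$. Weak convergence gives $\int h^{(s)}g_*^{(s)}=o_p(1)$. It follows that $g_*+h\in\cG$ with probability tending to one.

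Let $\mathcal L=dP_{g_*+h}^N/dP_{g_*}^N$. Its logarithm is
\[
\langle\mu,Z\rangle-a_0^{-1}\sum_t\{b(g_*+h)-b(g_*)-b'(g_*)h\}(X_t)
=\langle\mu,Z\rangle-|a|^2/2+o_p(1),
\]
because $N\int w_{g_*}h^2=|\mu|^2$ and $N\int h^4=o_p(1)$. The variable
\[
\widetilde{\mathcal L}=\exp\{\langle\mu,Z\rangle-|a|^2/2\}\,\mathbf 1\{Z\in\cT_N\}
\]
has mean tending to one and bounded second moment, as one sees by integrating over $\xi$ first. Since $\E\mathcal L=1$, Scheff\'e's argument gives $\E|\mathcal L-\widetilde{\mathcal L}|\to0$.

Consider the test region
\[
\mathcal R_\xi=\Bigl\{z\in\cE_N:\ \sum_jv_j\langle\xi_j,z_j\rangle>\langle a,v\rangle-\eta_1/2\Bigr\}.
\]
Given $(Z,Z')$, the weight $\widetilde{\mathcal L}$ shifts the mean of $\xi_j$ to $a_jZ_j/d$. Therefore
\[
\E\bigl[\mathcal L\,\mathbf 1\{Z'\in\mathcal R_\xi\}\bigr]
=\E\Bigl[\mathbf 1\{Z'\in\cE_N\}\,\Phi\Bigl\{\frac{\eta_1}2-\sum_ja_jv_j(1-r_j)\Bigr\}\Bigr]+o(1).
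\]
By \eqref{eq:gap}, this is at most $\Phi(-\eta_1/2+\epsilon\eta_1)+o(1)$. The same calculation with $Z$ in place of $Z'$ gives $\Phi(\eta_1/2)+o(1)$. These are the probabilities, averaged over $\xi$, that the decoded sample and a true sample pass the same test under $g_*+h$. Take their difference and let $\epsilon\to0$.
\end{proof}

\subsection{Information Retained in One Pass}

The next lemma uses the smoothed-entropy potential of \citet{wu2026}, who prove this inequality with twice the leading constant. We need the sharp constant and give a full proof.

\begin{lemma}\label{lem:info}
Let $G_1,\dots,G_J$ be independent $\cN(0,I_K)$ vectors, $J\ge2$. Let $S_0$ be constant, and let $S_t$ be drawn from a kernel applied to $(S_{t-1},G_t)$, with at most $e^B$ values. Then
\[
\E\bigl|\E\{J^{-1/2}(G_1+\dots+G_J)\mid S_J\}\bigr|^2\le\frac{2(B+K)}{\log J}.
\]
\end{lemma}

\begin{proof}
Put $M_t=\E(G_1+\dots+G_t\mid S_t)$ and $\gamma_t=\E|M_t|^2$. By the Markov property, $M_t=\E(M_{t-1}+G_t\mid S_t)$. The residual $E_t=M_{t-1}+G_t-M_t$ thus satisfies
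\[
\E(E_t\mid S_t)=0,\qquad \E|E_t|^2=K-(\gamma_t-\gamma_{t-1})\ge0.
\]
Let $\mathsf h$ denote differential entropy. For $v>0$ and an independent $G$, set
\[
F_t(v)=\mathsf h(M_t+\sqrt vG)-\mathsf h(\sqrt vG).
\]
This is the mutual information between $M_t$ and $M_t+\sqrt vG$, so $0\le F_t(v)\le B$.

The density $\pi$ of $M_t+\sqrt vG$ satisfies $\nabla^2(-\log\pi)\preceq I/v$. Bounding entropy by cross-entropy and expanding in $E_t$ gives
\[
\mathsf h(M_{t-1}+G_t+\sqrt vG)\le-\E\log\pi(M_t+\sqrt vG+E_t)\le\mathsf h(M_t+\sqrt vG)+\frac{\E|E_t|^2}{2v}.
\]
Since $\log(1+1/v)\ge1/v-1/(2v^2)$, it follows that
\[
\frac{\gamma_t-\gamma_{t-1}}{2v}\le F_t(v)-F_{t-1}(v+1)+\frac K{4v^2}.
\]
For $u\le J$, take $v=u-t+1$ and sum over $t\le u$. This gives $\sum_{t\le u}(\gamma_t-\gamma_{t-1})/(u-t+1)\le2B+K$. Summing over $u$ gives
\[
\sum_{v=1}^J\frac{\gamma_{J-v+1}}v\le J(2B+K).
\]
As $\gamma_{J-v+1}\ge\gamma_J-K(v-1)$, the left side is at least $\gamma_J\log J-KJ$.
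\end{proof}

\subsection{Lower Bounds in Theorems~\ref{thm:dyn} and~\ref{thm:fix}}

Lemma~\ref{lem:info} bounds an expectation, whereas \eqref{eq:gap} requires a bound in probability. We obtain one by conditioning on the states at a slowly growing number of intermediate times.

Put $T=\lfloor\log N\rfloor$, $m=\lceil K\log^5N\rceil$ and $J=\lfloor N/(Tm)\rfloor$, so that $\log J\sim\frac{2s-1}{2s}\log N$. Divide the last $TJm=N-o(N)$ observations into $T$ segments, each made of $J$ blocks of size $m$. By Lemma~\ref{lem:coupling}, each normalized block score can be coupled with a standard normal vector, independently across blocks, with mean squared error $O(K/\log N)$. Let $V_i\sim\cN(0,I_K)$ be the normalized sum of these vectors in segment $i$. The coupling errors are independent and centered, so
\begin{equation}\label{eq:ZV}
\E\Bigl|Z-T^{-1/2}\sum_iV_i\Bigr|^2=o(K).
\end{equation}

Let $S^{(0)},\dots,S^{(T)}=S_N$ be the states at the segment boundaries. Given all of them, the Markov property shows that $V_1,\dots,V_T,Z'$ are independent and that $V_i$ has mean $m_i=\E(V_i\mid S^{(i-1)},S^{(i)})$. The $m_i$ are martingale differences with respect to these states. Their conditional covariances are at most $I$, and $\E|m_i|^4\le3K^2$.

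Let $B^{(i)}$ be the largest memory in segment $i$, and let $\bar B=T^{-1}\sum_iB^{(i)}$. A block of data can be drawn conditionally on its normal vector. Hence Lemma~\ref{lem:info} applies given $S^{(i-1)}$, and
\[
\E(|m_i|^2\mid S^{(0)},\dots,S^{(i-1)})\le2(B^{(i)}+K)/\log J.
\]
Put $\bar m=T^{-1/2}\sum_im_i$ and expand $|\bar m|^2$. The diagonal terms differ from their conditional means by a martingale of variance $O(K^2/T)$. The cross terms form a martingale of variance $O(K)$. Therefore
\begin{equation}\label{eq:mbar}
|\bar m|^2\le2\bar B/\log J+o_p(K).
\end{equation}

Let $y=((1-x_j)Z_j')_j\mathbf 1\{Z'\in\cT_N\}$, so that $|y|^2\le2K$. By conditional independence,
\begin{equation}\label{eq:resid}
\E\Bigl\langle y,T^{-1/2}\sum_i(V_i-m_i)\Bigr\rangle^2
\le\frac1T\,\E\sum_i\langle y,V_i\rangle^2
\le\frac{2K}T\,\E\|(V_1,\dots,V_T)\|_{\rm op}^2=O(K^2/T).
\end{equation}
The last step is the standard norm bound for a $K\times T$ Gaussian matrix. Equations \eqref{eq:ZV} and \eqref{eq:resid} give $\langle y,Z\rangle\le|y|\,|\bar m|+o_p(K)$.

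Suppose now that $\bar B\le cK_N\log N$ along a subsequence, with $c<c_{\rm fix}$. Since
\[
c_{\rm fix}=\frac{2s-1}{4s}\int_0^1(1-u^s)^2\,du,
\]
we may choose $g_*$, $\eta_2$ and $q$, depending only on $c$, so that $2\bar B/\log J\le d\sum_j(1-x_j)^2$ eventually. On $\{Z'\in\cT_N\}$, \eqref{eq:mbar} then yields
\[
\sum_j(1-x_j)r_j\le\sum_j(1-x_j)^2+o_p(1).
\]
Equivalently, $\sum_j(1-x_j)(1-r_j)\ge\sum_jx_j(1-x_j)-o_p(1)$. This is \eqref{eq:gap} with $\cE_N=\cT_N$ and $v_j^2\propto x_j(1-x_j)$. The decoders were arbitrary, so Lemma~\ref{lem:test} gives $\liminf\Delta_N(S_N)>\delta$ along the subsequence.

Because $\bar B\le\max_{t\le N}B_t$, this proves the lower bound in Theorem~\ref{thm:fix}. For Theorem~\ref{thm:dyn}, suppose that $B_t\le c'K_t\log t$ for all large $t$, with $c'<c_{\rm dyn}$. A Riemann sum gives
\[
\limsup_N\frac{\bar B}{K_N\log N}\le c'\int_0^1u^{1/(2s)}\,du=\frac{2s}{2s+1}\,c'<c_{\rm fix},
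\]
and the same conclusion follows. \qed

\subsection{Lower Bound in Theorem~\ref{thm:off}}

Suppose that the memory satisfies $B\le cK_N$ along a subsequence, with $c<s/2$. Since $\int_0^1\frac12\log(u^{-s})\,du=s/2$, we may choose $g_*$, $\eta_2$ and $q$ so that eventually
\begin{equation}\label{eq:budget}
e^B\le\prod_jx_j^{-d/2}.
\end{equation}
Define $\|z\|_*^2=K^{-1}\sum_j|z_j|^2/x_j$. When $Z,Z'\in\cT_N$, we have $\|Z-Z'\|_*^2=2q^{-1}\sum_j(1-r_j)/x_j+o(1)$. To verify \eqref{eq:gap} with $v_j^2=1/q$, it therefore suffices to find, for each $\varrho\in(0,1)$, sets $\cE_N\subseteq\cT_N$ with
\begin{equation}\label{eq:offgoal}
\Pr(Z\in\cE_N)\to1,\qquad \Pr\bigl(Z'\in\cE_N,\ \|Z-Z'\|_*^2\le2\varrho^2\bigr)\to0.
\end{equation}

Fix $\varrho<\varrho_1<\varrho_2<\varrho_3<1$. Let $\pi_{\mathsf s}$ be the law of $Z$ given $S=\mathsf s$. For $z'\in\cT_N$, put $\mathcal A(z')=\{z:\|z-z'\|_*^2\le2\varrho^2\}$, and let $m(\mathsf s,z')$ be the mean of $\pi_{\mathsf s}$ conditioned on $\mathcal A(z')$. All these sets lie in a ball $\{\|z\|_*\le C\}$.

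The operator $\varphi\mapsto\int_{\|z\|_*\le C}z\varphi(z)\,d\pi_{\mathsf s}(z)$, from $L^2(\pi_{\mathsf s})$ to $(\R^K,\|\cdot\|_*)$, has Hilbert--Schmidt norm at most $C$. Its $i$th singular value is thus at most $C/\sqrt i$. If $\pi_{\mathsf s}\{\mathcal A(z')\}\ge\alpha$, then $m(\mathsf s,z')$ is the image of a function of norm at most $\alpha^{-1/2}$. For each $\mathsf s$, these means can therefore be covered by $M(\alpha)$ balls of radius $\varrho_2-\varrho_1$, where $M(\alpha)$ does not depend on $N$ or $\mathsf s$.

Let $\alpha_N\to0$ so slowly that $M(\alpha_N)\le K$. Let $\mathcal C$ be the set of all centers, so that $|\mathcal C|\le Ke^B$. Define $\cE_N$ as the set of points of $\cT_N$ at $\|\cdot\|_*$-distance more than $\varrho_2$ from $\mathcal C$.

A ball of radius $\varrho_3$ has volume at most $(2\pi e\varrho_3^2)^{K/2}\prod_jx_j^{d/2}$. On $\cT_N$, the standard normal density is $(2\pi e)^{-K/2}e^{o(K)}$. By \eqref{eq:budget}, the probability that $G$ lies in $\cT_N$ and within $\varrho_3$ of $\mathcal C$ is at most $K\varrho_3^Ke^{o(K)}\to0$. The coupling of $Z$ with $G$ gives the first part of \eqref{eq:offgoal}.

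Now let $z'\in\cE_N$ with $\pi_{\mathsf s}\{\mathcal A(z')\}\ge\alpha_N$, and write $m=m(\mathsf s,z')$. Then $\|m-z'\|_*>\varrho_1$. The bias--variance identity gives
\[
\E\{\|Z-m\|_*^2\mid S=\mathsf s,\ Z\in\mathcal A(z')\}\le2\varrho^2-\varrho_1^2\le\varrho^2.
\]
By Markov's inequality, with conditional probability at least $1-\varrho^2/\varrho_1^2$ we have $\|Z-m\|_*\le\varrho_1$, and hence $Z\notin\cE_N$. Consequently, for every $z'\in\cE_N$,
\[
\pi_{\mathsf s}\{\mathcal A(z')\}\le\alpha_N+C\pi_{\mathsf s}(\cE_N^c).
\]
Since $Z$ and $Z'$ are independent given $S$, integration gives the second part of \eqref{eq:offgoal}. Lemma~\ref{lem:test} completes the proof. \qed

\section{Proofs of the Upper Bounds}
\label{app:upper}

We condition on a startup sample for which \eqref{eq:ellipsoid} holds, at a cost of $\epsilon$ in deficiency. We return to the bands of Section~\ref{subsec:calendar} and choose $D$ to be the end of a band. Write $x_j=x_j(N)$, and let $\mu_j$ be the part of $\mu=\sqrt N(\theta_k(g))_{k\le D}$ in band $j$. Then \eqref{eq:ellipsoid} implies
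\begin{equation}\label{eq:mu}
\sum_jx_j^2|\mu_j|^2\le(1+\epsilon)\eta^2.
\end{equation}
We shall produce, in each band, a normal vector with identity covariance whose mean is within $(1+\epsilon)x_j|\mu_j|$ of $\mu_j$. Fact (F3) and Lemma~\ref{lem:regenerate} then bound the deficiency.

\subsection{Random Rotations}

The next lemma shows that, after a random rotation, only the correlation between the input and output of a kernel matters. Related couplings for spherical codes appear in \citet{kipnis2021}. The reduction to a short list follows the idea of \citet{newman1991}.

\begin{lemma}\label{lem:rotation}
Fix $C_0<\infty$. Let $\kappa$ be a Markov kernel on $\R^d$ that maps $Z\sim\cN(0,I)$ to $Z'\sim\cN(0,I)$. Suppose that $\E(\langle Z,Z'\rangle/d-r)^2\le C_0/d$ for some $r\in[0,1]$. Draw a list of $d^2$ independent Haar orthogonal matrices. Let $\bar\kappa$ choose $O$ uniformly from the list and apply $O$, $\kappa$ and $O^\top$ in turn. For large $d$, with probability at least $1-e^{-d}$ over the list,
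\[
\sup_{|\mu|\le C_0}\TV\{\bar\kappa\,\cN(\mu,I),\ \cN(r\mu,I)\}=o(1),
\]
where the $o(1)$ term depends only on $d$ and $C_0$.
\end{lemma}

\begin{proof}
First let $O$ itself be Haar distributed, and put $e_\mu(z)=\exp(\langle\mu,z\rangle-|\mu|^2/2)$. The output law assigns to a set $\mathcal A$ the mass $\E[e_\mu(O^\top Z)\mathbf 1\{O^\top Z'\in\mathcal A\}]$.

Let $u_1=Z'/|Z'|$. Let $u_2$ be the unit vector along the component of $Z$ orthogonal to $u_1$, chosen arbitrarily in $u_1^\perp$ if that component vanishes. With independent $G_1\sim\cN(0,1)$ and $\chi\sim\chi_{d-1}$, set
\[
Z^*=rZ'+\sqrt{1-r^2}\,(G_1u_1+\chi u_2).
\]
Given $O^\top Z'$, the vector $O^\top u_2$ is uniform on the unit sphere orthogonal to it. Hence $O^\top Z^*$ is conditionally $\cN\{rO^\top Z',(1-r^2)I\}$, and
\[
\E\{e_\mu(O^\top Z^*)\mid O^\top Z'\}=e_{r\mu}(O^\top Z').
\]
In the frame $(u_1,u_2)$, both $Z/\sqrt d$ and $Z^*/\sqrt d$ are within $o(1)$ of $(r,\sqrt{1-r^2})$ in $L^2$. Therefore
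\[
\E\langle\mu,O^\top(Z-Z^*)\rangle^2=|\mu|^2\,\E|Z-Z^*|^2/d=o(1).
\]
The inequality $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})$ and Cauchy--Schwarz give $\E|e_\mu(O^\top Z)-e_\mu(O^\top Z^*)|=o(1)$. This proves the claim for the Haar average.

For fixed $O$ and $\mu$, the output density relative to $\cN(0,I)$ has second moment at most $e^{C_0^2}$, by Jensen's inequality. The total variation distance between the list average and the Haar average thus has expectation $O(1/d)$. Changing one matrix changes it by at most $d^{-2}$. By McDiarmid's inequality, it exceeds its expectation by $d^{-1/4}$ with probability at most $\exp(-2d^{3/2})$. All the laws involved are $1$-Lipschitz in $\mu$. A union bound over a $d^{-1}$-net of size $e^{O(d\log d)}$ finishes the proof.
\end{proof}

\subsection{Rounding and Memory}
\label{app:memory}

We use a convolution property of discrete Gaussians that is familiar in lattice cryptography \citep{peikert2010}. Let $\varphi_v$ be the $\cN(0,v)$ density.

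\begin{lemma}\label{lem:round}
Let $V\in\omega\mathbb Z$ have probabilities proportional to $\varphi_{\sigma^2}(z-a)$, where $\sigma\ge\omega$, and put $\iota=\exp(-\pi^2\sigma^2/\omega^2)$. Then $|\E V-a|\le C\sigma\iota$ and $\E(V-a)^2\le C\sigma^2$. For $v\ge\sigma^2$,
\[
\TV\{V+\sqrt vG,\ \cN(a,\sigma^2+v)\}\le C\iota.
\]
\end{lemma}

\begin{proof}
Poisson summation gives
\[
\omega\sum_{z\in\omega\mathbb Z}\varphi_u(z-a)=1+2\sum_{k\ge1}e^{-2\pi^2k^2u/\omega^2}\cos(2\pi ka/\omega).
\]
Differentiating once and twice in $a$, with $u=\sigma^2$, gives the moment bounds. The density of $V+\sqrt vG$ at $y$ equals
\[
\varphi_{\sigma^2+v}(y-a)\,\frac{\sum_z\varphi_u(z-a')}{\sum_z\varphi_{\sigma^2}(z-a)},
\qquad u=\frac{\sigma^2v}{\sigma^2+v}\ge\frac{\sigma^2}2,
\]
for some $a'=a'(y)$. The ratio is $1+O(\iota)$.
\end{proof}

For the choice \eqref{eq:round}, $\iota=\exp(-\pi^2\log^2\bar n)$. At most $O(\bar n)$ counters are open at any time. We take $n_0$ so large that the bounds $C\iota$ in the last assertion, summed over all roundings, total at most $\epsilon$.

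We next bound the probability of failure. Run the algorithm without the check \eqref{eq:overflow}. Open bands have $x_j(\bar n)\le1$ and contain $O(K_{\bar n})$ coordinates in all. We measure the counters in the weighted norm $\{\sum_jx_j(\bar n)^2|W_j|^2\}^{1/2}$, maximize over times up to $\bar n$, and take expectations. There are four contributions.
\begin{itemize}
\item The signal $\theta(g)$ contributes $O(\sqrt{\bar n})$, by \eqref{eq:ellipsoid}.
\item The bias of the working responses contributes $O(\bar n^{3/10})$, by \eqref{eq:pilot} and Lemma~\ref{lem:coupling}.
\item The centered working responses and centered rounding errors are martingale differences. They contribute $O(\sqrt{K_{\bar n}\bar n})$, by Doob's inequality.
\item The rounding biases and the finite precision of the buffer contribute $O(1)$. For the buffer, note that $\zeta_{\bar g,k}$ is locally Lipschitz with constant $Ck^s(1+|y|)$, because $f$ cancels in \eqref{eq:working}. The expected error per observation is therefore $O(\bar n^{-2})$.
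\end{itemize}
By Markov's inequality, \eqref{eq:overflow} fails for a given $\bar n$ with probability at most $CC_1^{-1/2}\log^{-2}\bar n$. This is summable over geometric epochs. For large $C_1$, the total failure probability is at most $\epsilon$.

To count states, bound the indicator of an ellipsoid by an exponential. For positive numbers $x_k,\omega_k,H,M$, this gives
\begin{equation}\label{eq:count}
\#\Bigl\{z\in\prod_k\omega_k\mathbb Z:\ \sum_kx_k^2z_k^2\le MH^2\Bigr\}
\le e^M\prod_k\sum_{z\in\omega_k\mathbb Z}e^{-x_k^2z^2/H^2}
\le e^M\prod_k\Bigl(1+\frac{2H}{x_k\omega_k}\Bigr).
\end{equation}
Apply this with $M=K_{\bar n}$ and $H^2=C_1\bar n\log^4\bar n$. Each open counter of band $j$ costs at most
\[
\tfrac12\log(\bar n/K_{\bar n})+\tfrac32\log\{1/x_j(\bar n)\}+O(\log\log\bar n).
\]
The middle terms sum to $O(K_{\bar n})$. The seeds, buffer and pilots together also cost $O(K_{\bar n})$. Hence
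\[
B_t\le\frac{2s-1}{4s}\,(\text{number of open counters})\,\log\bar n+o(K_{\bar n}\log\bar n).
\]
Under \eqref{eq:dyn}, the number of open counters is at most $\{\int_0^1(1-u^s)\,du+O(\epsilon)\}K_t$ for large $t$. Under \eqref{eq:fix}, it is at most $\{\int_0^1(1-u^s)^2\,du+O(\epsilon)\}K_N$. The constants in $O(\epsilon)$ depend only on $s$. Thus, for large $t$ and $N$ respectively,
\begin{equation}\label{eq:memory}
B_t\le\{c_{\rm dyn}+O(\epsilon)\}K_t\log t,
\qquad
\max_{t\le N}B_t\le\{c_{\rm fix}+O(\epsilon)\}K_N\log N.
\end{equation}

\subsection{Gaussian Form of the Counters}
\label{app:gauss}

We again ignore the check \eqref{eq:overflow}, at a cost of $\epsilon$, and we condition on the seeds. At time $N$, the decoder processes the unfinished subbatch. It then adds independent $\cN(0,\tau^2N)$ noise to each open counter and divides by $\sqrt N$.

For a counter of band $j$, let $\rho$ be the fraction of the $N$ observations for which it was open. Let $N\nu$ be the sum of its rounding parameters $\sigma_j^2$, and let $\mu'$ be the corresponding rotated coordinate of $\mu_j$. Both $\rho$ and $\nu$ are nonrandom. By \eqref{eq:round}, $\nu\le Cx_j/\log N$.

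Given the data, the increments do not depend on the counters. Since $\tau^2N$ exceeds every $\sigma_j^2$, we can apply Lemma~\ref{lem:round} from the last rounding back to the first. At a total cost of $\epsilon$, this replaces all roundings by independent $\cN(0,\sigma_j^2)$ errors.

Next apply Lemma~\ref{lem:coupling} in each epoch, conditionally on the past and with $K=D$. The conditional law of each resulting normal vector is nonrandom, so these vectors are independent. By \eqref{eq:pilot}, the total expected coupling error is at most
\[
C\sum_{i:\,n_i<N}\bigl(D\log^2N+n_i^{3/10}+\sqrt D\,n_i^{1/5}\bigr)=O(N^{1/3})=o(\tau\sqrt N).
\]
The buffer adds $O(1)$. By (F1), the normalized counters are jointly within $\epsilon+o(1)$ of independent $\cN(\rho\mu',\rho+\nu+\tau^2)$ variables.

Discard the counters with $\rho<1/\log N$. For the others, (F2) and \eqref{eq:tau} allow us to drop $\tau^2$ from the variance, and we divide by $\sqrt{\rho+\nu}$. Replace discarded and unopened counters by fresh standard normal variables. Up to the errors just listed, the decoder now holds independent variables
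\begin{equation}\label{eq:ideal}
\cN(\sqrt{\tilde\rho}\,\mu',1),
\end{equation}
where $\tilde\rho=\rho^2/(\rho+\nu)\in[\rho-\nu,\rho]$ for retained counters and $\tilde\rho=0$ otherwise.

The calendars have two consequences. First, in each block of a band with $x_j\le1$, the average of $\tilde\rho$ satisfies
\begin{equation}\label{eq:cal1}
\frac1p\sum_{l=1}^p\tilde\rho_l\ge(1-x_j)^2-o(1).
\end{equation}
This is immediate for \eqref{eq:fix}. For \eqref{eq:dyn}, at least a fraction $(1-x_j/\sqrt u)_+$ of the block is open at time $uN>n_0$, and
\[
\int_0^1(1-x_j/\sqrt u)_+\,du=(1-x_j)^2.
\]
Second, if $x_j\le\epsilon^2$, then every counter of the band is open after time $\max(n_0,Nx_j^2/\epsilon^2)\le n_0+Nx_j$. Since $x_j\ge cN^{-1/2}$ for all $j$, we obtain, for large $N$,
\begin{equation}\label{eq:cal2}
1-\sqrt{\tilde\rho}\le1-\tilde\rho\le(1+\epsilon)x_j.
\end{equation}

\subsection{Decoding and Completion of Theorems~\ref{thm:dyn} and~\ref{thm:fix}}
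\label{app:decode}

The decoder treats three groups of bands.

\emph{High bands, $x_j>1$.} Output a fresh standard normal vector. The error in its mean is $|\mu_j|\le x_j|\mu_j|$.

\emph{Low bands, $x_j\le\epsilon^2$.} Undo the rotations in \eqref{eq:ideal}. Given the seeds, the result is normal with identity covariance. By \eqref{eq:cal2}, its mean is within $(1+\epsilon)x_j|\mu_j|$ of $\mu_j$.

\emph{Middle bands, $\epsilon^2<x_j\le1$.} There are boundedly many such bands. Each has $d_j\asymp K_N$, and $|\mu_j|\le2\eta/\epsilon^2$ by \eqref{eq:mu}. In each block, multiply the variables \eqref{eq:ideal} by $\sqrt{\tilde\rho_l}$ to get a vector $V\in\R^p$. Redraw $U$ from the Haar law conditioned on the stored $\widehat U$. With an independent $\chi\sim\chi_p$, put
\[
Z'=\chi\,U^\top V/|V|.
\]
If all $\tilde\rho_l$ vanish, let $Z'$ be a fresh standard normal vector. Finally, undo the rotation taken from the list.

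To analyze this step, let $\mu^\circ$ be the block of $\mu_j$ after the list rotation. We can represent $V$ as
\[
V_l=\tilde\rho_l(\widehat UZ)_l+\sqrt{\tilde\rho_l(1-\tilde\rho_l)}\,G_l,\qquad Z\sim\cN(\mu^\circ,I_p).
\]
This defines a kernel from $Z$ to $Z'$, which includes the draw of $U$.

Suppose that $\mu^\circ=0$. Then $V$ is independent of $U$, so $Z'\sim\cN(0,I_p)$. Moreover, $\E(Z\mid U,V)=\widehat U^\top V$. Hence $r_j:=p^{-1}\E\langle Z,Z'\rangle$ lies in $[0,1]$ and satisfies
\[
r_j\ge\frac{1-\epsilon^4}p\,\E\chi\ \E|V|\ge\Bigl(\frac1p\sum_l\tilde\rho_l\Bigr)^{1/2}-3\epsilon^4.
\]
Here we used $p\ge\epsilon^{-8}$ and the fact that $\chi$ and $|V|$ have variance at most one, by the Gaussian Poincar\'e inequality. By \eqref{eq:cal1}, for large $N$,
\[
1-r_j\le x_j+\epsilon^3\le(1+\epsilon)x_j.
\]

The blocks are independent and $p$ is fixed, so their product kernel satisfies the hypothesis of Lemma~\ref{lem:rotation}. This kernel depends only on $j$ and $N$. A given band is a middle band for only $O(d_j^{2s})$ values of $N$. By a union bound, one list therefore serves all these values. With that list, the output is within $o(1)$ of $\cN(r_j\mu_j,I)$.

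In the model \eqref{eq:ideal}, the bands are independent. Given the seeds of the low bands, the combined output is thus within $o(1)$ of $\cN(\mu^*,I_D)$, where by \eqref{eq:mu}
\[
|\mu^*-\mu|^2\le(1+\epsilon)^2\sum_jx_j^2|\mu_j|^2\le(1+\epsilon)^3\eta^2.
\]
Apply the kernel of Lemma~\ref{lem:regenerate}. By (F3) and convexity of total variation, including the errors from startup, overflow and rounding,
\[
\limsup_N\Delta_N(S_N)\le2\Phi\{(1+\epsilon)^{3/2}\eta/2\}-1+3\epsilon=\delta+O(\epsilon).
\]
Run the construction with a target slightly below $\delta$, and take $\epsilon$ small. Since $\eta$ is continuous in $\delta$, \eqref{eq:memory} gives the upper bounds in Theorems~\ref{thm:dyn} and~\ref{thm:fix}. \qed

\subsection{Completion of Theorem~\ref{thm:off}}

The offline encoder computes the first $D$ coordinates of the sum of the working responses after time $n_0$, without rotation or rounding. It divides by $\sqrt N$ and adds $\tau G$. The coupling in Appendix~\ref{app:gauss}, together with (F2) and $|\mu|n_0/N\to0$, shows that the result $Z$ is within $o(1)$ of $\cN(\mu,I_D)$. The encoder stores $g_*$ and a code for $Z$. High bands are not stored and are decoded as before.

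For the middle bands we use the Gaussian rate--distortion theorem \citep{shannon1959}. It states that, for $x\in(0,1]$ and all large $p$, the law $\cN(0,I_p)$ has a quantizer with mean squared error at most $px$ and at most $\exp[p\{\frac12\log(1/x)+\epsilon\}]$ cells. Round $x_j$ up to a value $x_j'\le\min\{1,(1+\epsilon)x_j\}$ in a fixed finite grid, and fix a $p$ that works for the whole grid.

Store the cell of each block. The decoder draws from $\cN(0,I_p)$ conditioned on that cell; such posterior sampling is also used in distribution-preserving compression \citep{blau2019}. This kernel preserves $\cN(0,I_p)$, and its correlation is
\[
r_j=p^{-1}\E|\E(G\mid\text{cell of }G)|^2\ge1-(1+\epsilon)x_j.
\]
After conjugation by a list from Lemma~\ref{lem:rotation}, the output is within $o(1)$ of $\cN(r_j\mu_j,I)$. The memory used is at most
\[
\sum_{\epsilon^2<x_j\le1}\Bigl[d_j\Bigl\{\frac12\log\frac1{x_j}+\epsilon\Bigr\}+2\log d_j\Bigr]\le\Bigl\{\frac s2+O(\epsilon)\Bigr\}K_N.
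\]

In a low band, round each coordinate to the grid $\epsilon x_j\mathbb Z$. The decoder draws from $\cN(0,1)$ conditioned on the rounding interval. On an interval of length $\omega$, tilting a law by $e^{az}$ gives relative entropy at most $a^2\omega^2/8$. By the chain rule and \eqref{eq:mu}, the relative entropy of the true low-band law with respect to the decoded one is at most $\epsilon^2\eta^2$. The total variation error is therefore at most $\epsilon\eta$.

The low bands contain $M\asymp\epsilon^{2/s}K_N$ coordinates. With probability tending to one, their rounded values $\widehat Z_j$ satisfy $\sum_jx_j^2|\widehat Z_j|^2\le M$. Otherwise the encoder stores a failure symbol. By \eqref{eq:count} with $H=1$, these bands cost $O\{\epsilon^{2/s}\log(1/\epsilon)\}K_N$.

As in Appendix~\ref{app:decode}, fact (F3) and Lemma~\ref{lem:regenerate} give deficiency at most $\delta+O(\epsilon)+o(1)$. Taking a target slightly below $\delta$ and letting $\epsilon\to0$ proves $\limsup B_N^{\rm off}/K_N\le s/2$. \qed

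\end{document}
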